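\documentclass{article}
\usepackage[a4paper, total={5.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zh}{\hat{\mathbf{z}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\FH}{\mathcal{FH}}
\newcommand{\FS}{\mathcal{FS}}
\newcommand{\CFH}{\mathcal{CFH}}

\title{Finding the Nearest Point of a Cone by Inversion in a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the projection of a target point onto a cone with finitely many generators in $\mathbb{R}^n_+$. Fattahi, Dasu, and Ahmadi reduced this problem to a projection onto a hyperplane section of the cone, and showed that the Frank-Wolfe algorithm can be run on the section even when it is unbounded. We give short proofs of their results. The reduction comes from one bijection. The nearest point of the cone is the longest feasible vector on a sphere, the nearest point of the section is the shortest feasible vector on a hyperplane, and inversion exchanges the two. The treatment of unboundedness needs no polyhedral theory, and the convergence bound follows by expanding a square.

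\textbf{Subject classifications:} Projection onto Cones; Inversion; Frank-Wolfe; Non-negative Least Squares.
\end{abstract}

\section{Introduction}

Given a finite set $\mathbb{Y}\subset\mathbb{R}^n_+$ and a target point $\zh$, we look for the non-negative combination of the points of $\mathbb{Y}$ that is closest to $\zh$. \citet{FDA2017} met this problem in automobile manufacturing, where $\mathbb{Y}$ is an exponentially large set of producible configurations and $\zh$ is a demand forecast. Their method rests on two theorems. The first recovers the solution from the nearest point of a hyperplane section of the cone. The second confines the Frank-Wolfe Algorithm (FWA) of \citet{FW1956} to a compact part of this section. Together they lead to an $\mathcal{O}(1/k)$ error bound. A weighted problem is studied in \citet{FDA2019}; we have not examined the proofs there, and our comparisons refer to the 2017 paper.

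Several related reductions are known. The closest is the homogenization behind least-distance programming \citep[Chapter 23]{LH1974}, recently analyzed by \citet[Appendix C.3]{DM2026}. It links the shortest vector of a polytope to a projection onto the cone over that polytope. \citet{Nurminski2020} instead truncates the cone to a polytope. Our main tool, inversion in a sphere, is classical. \citet[Lemmas 3.1--3.3]{Gabidullina2016} uses the same mechanism for a different pair of problems, namely maximizing the norm over an intersection of balls and minimizing it over an intersection of half-spaces.

In this paper, we observe that the recovery formula of \citet{FDA2017} is itself an inversion, and that both parts of their first theorem can be read off from this fact. Optimality is tested along a single ray, and convexity plays no role in the argument. We then prove their second theorem and their error bound directly from the generators. The theorems are theirs, apart from a small improvement of the error bound; our contribution is the proofs.

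\section{Problem Description}

Let $\mathbb{Y}\subset\mathbb{R}^n_+$ be finite and nonempty, and let $\mathbb{Z}$ be the set of non-negative combinations of its points. Fix $\zh\in\mathbb{R}^n_+\setminus\{\zero\}$, write $\|\cdot\|$ for the Euclidean norm, and put $f(\z):=\|\z-\zh\|^2$. We use two subsets of the cone:
$$
\FH:=\{\z\in\mathbb{Z}\mid \zh^T\z=\|\zh\|^2\},\qquad
\FS:=\{\z\in\mathbb{Z}\mid \zh^T\z=\|\z\|^2\}.
$$
The first is the section introduced by \citet{FDA2017}. It may be empty or unbounded. The second consists of the feasible points on the sphere with diameter $[\zero,\zh]$, and it always contains $\zero$. Fig.~\ref{fig} shows both sets.

Let $\z^*$ minimize $f$ over $\mathbb{Z}$ and, if $\FH\ne\emptyset$, let $\z^{**}$ minimize $f$ over $\FH$. These points exist and are unique, because a finitely generated cone is closed and a nonempty closed convex set has exactly one point nearest to $\zh$. We need no other result from the literature.

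\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[brown!15] (0,0)--(5.4,2.7)--(5.4,4.4)--(4.4,4.4)--cycle;
\draw[brown] (0,0)--(5.4,2.7);
\draw[brown] (0,0)--(4.4,4.4);
\draw (0,0)--(4,0);
\draw[dashed] (4,0)--(4,4.4);
\draw[dashed] (4,0) arc (0:180:2);
\draw[very thick,blue] (4,2)--(4,4);
\draw[very thick,red] (3.2,1.6) arc (53.13:90:2);
\fill (0,0) circle (1.6pt) node[below]{$\zero$};
\fill (4,0) circle (1.6pt) node[below]{$\zh$};
\fill (3.2,1.6) circle (1.6pt) node[below,xshift=-2pt]{$\z^*$};
\fill (4,2) circle (1.6pt) node[below right]{$\z^{**}$};
\node[blue,right] at (4,3.1) {$\FH$};
\node[red] at (2.85,2.15) {$\FS$};
\node at (5,4) {$\mathbb{Z}$};
\end{tikzpicture}
\caption{Rays from the origin match the nonzero points of $\FS$ with the points of $\FH$. Longer vectors are matched with shorter ones.}\label{fig}
\end{figure}

\section{Solution Methodology}

We begin with the reduction to the section, which is Theorem 1 of \citet{FDA2017}.

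\begin{theorem}\label{reduction}
(a) $\z^*=\zero$ if and only if $\FH=\emptyset$.

(b) If $\FH\ne\emptyset$, then $\z^*=\dfrac{\|\zh\|^2}{\|\z^{**}\|^2}\,\z^{**}$.
\end{theorem}

\noindent\textsc{Proof.} Expanding the square gives
\begin{equation}\label{values}
f(\z)=\|\zh\|^2-\|\z\|^2\ \text{ on }\FS,\qquad
f(\z)=\|\z\|^2-\|\zh\|^2\ \text{ on }\FH.
\end{equation}
By optimality, the derivative of $t\mapsto f(t\z^*)$ vanishes at $t=1$, which says that $\z^*\in\FS$. So $\z^*$ is a longest vector of $\FS$, while $\z^{**}$, when defined, is the shortest vector of $\FH$.

The inversion $J(\z):=\frac{\|\zh\|^2}{\|\z\|^2}\z$ maps $\mathbb{Z}\setminus\{\zero\}$ to itself and satisfies
$$
\|J(\z)\|=\frac{\|\zh\|^2}{\|\z\|},\qquad J(J(\z))=\z,\qquad
\frac{\zh^TJ(\z)}{\|\zh\|^2}=\frac{\zh^T\z}{\|\z\|^2}.
$$
Hence it exchanges $\FS\setminus\{\zero\}$ and $\FH$, reversing the order of lengths. Thus $\z^*=\zero\Leftrightarrow\FS=\{\zero\}\Leftrightarrow\FH=\emptyset$, and otherwise $J$ exchanges $\z^*$ and $\z^{**}$. $\Box$

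\medskip
We compare this proof with the other routes known to us. The original one treats the two directions of (a) and part (b) separately, using five arguments by contradiction and two orthogonal decompositions. Homogenization is much shorter than that: one writes a feasible point as $t\z$ with $\z\in\FH$, and minimizes $t^2f(\z)+(1-t)^2\|\zh\|^2$ in both variables. In the present setting, however, some rays of $\mathbb{Z}$ may miss $\FH$, so one must also estimate $f$ on those rays and compare the result with the computed minimum. A third route uses the variational inequality $(\z^*-\zh)^T(\z-\z^*)\ge0$, $\z\in\mathbb{Z}$, which depends on convexity. The bijection needs neither the extra case nor this inequality. Indeed, for any closed cone in $\mathbb{R}^n$, convex or not, and any $\zh\ne\zero$ with $\FH\ne\emptyset$, the same lines show that $J$ matches the minimizers over the cone with the minimizers over $\FH$.

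From now on, assume that $\FH\ne\emptyset$. The FWA starts at any $\z^{(0)}\in\FH$. At iteration $k$, it has a point $\z^{(k)}\in\FH$ and needs a solution of the linear problem
$$
\mathcal{M}(k):\quad \min_{\z\in\FH}\ (\z^{(k)}-\zh)^T\z .
$$
\citet{FDA2017} compute it by searching among the rescaled generators
$$
\mathbb{V}:=\Big\{\frac{\|\zh\|^2}{\zh^T\y}\,\y\ \Big|\ \y\in\mathbb{Y},\ \zh^T\y\ne0\Big\}\subseteq\FH .
$$
This set is nonempty, since otherwise all of $\mathbb{Z}$ would be orthogonal to $\zh$. Define
$$
\CFH:=\operatorname{conv}(\mathbb{V}),\qquad
\rho:=\max_{\y\in\mathbb{Y},\ \zh^T\y\ne0}\frac{\|\y\|^2}{(\zh^T\y)^2},\qquad
R^2:=\max_{\bv\in\mathbb{V}}\|\bv\|^2=\rho\|\zh\|^4 .
$$
Then $\CFH$ is a nonempty compact polyhedron contained in $\FH$. The next statement contains Theorem 2 of \citet{FDA2017}.

\begin{theorem}\label{compact}
For every $k\ge0$, the minimum in $\mathcal{M}(k)$ is attained at a point of $\mathbb{V}\subseteq\CFH$. The set $\CFH$ contains $\z^{**}$, and its diameter $\mathcal{D}$ obeys $\mathcal{D}^2\le2\rho\|\zh\|^4$.
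\end{theorem}

\noindent\textsc{Proof.} Write $\z\in\FH$ as a non-negative combination of $\mathbb{Y}$, and collect the terms orthogonal to $\zh$ in a vector $\bd\ge\zero$. Then $\z=\bu+\bd$, where $\bu=\sum_{\bv\in\mathbb{V}}\alpha_{\bv}\bv$ and $\alpha_{\bv}\ge0$. Multiplying by $\zh^T$ gives $\sum_{\bv}\alpha_{\bv}=1$, so $\bu\in\CFH$. For every $\x\ge\zero$, we have
$$
(\x-\zh)^T\bd=\x^T\bd\ge0 .
$$
With $\x=\z^{(k)}$, this shows that the objective of $\mathcal{M}(k)$ at $\z$ is at least its value at $\bu$, and hence at least its minimum over $\mathbb{V}$. With $\x=\bu$, it gives $f(\z)\ge f(\bu)+\|\bd\|^2$, so $\bd=\zero$ when $\z=\z^{**}$. Finally, any $\bu,\bw\in\CFH$ are non-negative and have length at most $R$, so $\|\bu-\bw\|^2\le\|\bu\|^2+\|\bw\|^2\le2R^2$. $\Box$

\medskip
In particular, every minimizer over $\mathbb{V}$ solves $\mathcal{M}(k)$ and lies in $\CFH$. This is the sense in which ``the optimal solution'' must be read in the original statement, because the set of all minimizers over $\FH$ can be unbounded. For instance, if $\mathbb{Z}=\mathbb{R}^3_+$, $\zh=(1,1,0)$, and $\z^{(0)}=(2,0,0)$, then $(0,2,t)$ solves $\mathcal{M}(0)$ for all $t\ge0$.

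The decomposition $\z=\bu+\bd$ is the usual one for a section of a finitely generated cone \citep[Lecture 1]{Ziegler1995}. Reading it off from the generators makes it unnecessary to classify vertices and extreme directions, or to invoke the existence of an optimal vertex in linear programming.

To complete iteration $k$, the FWA takes a solution $\bs^{(k)}\in\mathbb{V}$ of $\mathcal{M}(k)$ and sets
$$
\z^{(k+1)}=(1-\gamma_k)\z^{(k)}+\gamma_k\bs^{(k)} .
$$
Here either $\gamma_k=\frac{2}{k+2}$, or $\gamma_k\in[0,1]$ is chosen to minimize $f(\z^{(k+1)})$. Let $h_k:=f(\z^{(k)})-f(\z^{**})$. We bound $h_k$ through the radius $R$, as is done in greedy approximation \citep{Jones1992,Barron1993}, and finish with the standard induction \citep{Jaggi2013}.

\begin{theorem}\label{rate}
For either step rule and every $k\ge1$,
$$
h_k\le\frac{4(R^2-\|\z^{**}\|^2)}{k+2}\le\frac{4\rho\|\zh\|^4}{k+2}.
$$
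\end{theorem}

\noindent\textsc{Proof.} By \eqref{values}, $h_k=\|\z^{(k)}\|^2-\|\z^{**}\|^2$ and $B:=R^2-\|\z^{**}\|^2\ge0$. Fix $k\ge0$, and put $\x=\z^{(k)}$, $\bs=\bs^{(k)}$, and $\gamma=\frac{2}{k+2}$. Since $\bs$ solves $\mathcal{M}(k)$ and $\zh^T\bs=\zh^T\z^{**}$, we have $2\x^T\bs\le2\x^T\z^{**}\le\|\x\|^2+\|\z^{**}\|^2$. Therefore, under either rule,
\begin{align*}
\|\z^{(k+1)}\|^2&\le\|(1-\gamma)\x+\gamma\bs\|^2\\
&\le(1-\gamma)^2\|\x\|^2+\gamma(1-\gamma)\big(\|\x\|^2+\|\z^{**}\|^2\big)+\gamma^2R^2\\
&=(1-\gamma)\|\x\|^2+\gamma\|\z^{**}\|^2+\gamma^2B .
\end{align*}
That is, $h_{k+1}\le(1-\gamma)h_k+\gamma^2B$. For $k=0$, this gives $h_1\le B\le\frac{4B}{3}$. If $h_k\le\frac{4B}{k+2}$, it gives $h_{k+1}\le\frac{4B(k+1)}{(k+2)^2}\le\frac{4B}{k+3}$. $\Box$

\medskip
The last bound in Theorem~\ref{rate} is the one stated by \citet{FDA2017}. They derive it by quoting the general estimate $2\mathcal{D}^2/(k+2)$. In \citet{Jaggi2013}, that constant corresponds to the objective $\frac12f$, so for $f$ the citation gives only $8\rho\|\zh\|^4/(k+2)$. The direct proof establishes the stated constant $4$, and it allows $\z^{(0)}$ to lie outside $\CFH$.

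Inversion also carries the bound back to the cone. The point $J(\z^{(k)})$ lies in $\FS\subseteq\mathbb{Z}$, and by \eqref{values} every vector of $\FH$ has length at least $\|\zh\|$. Hence
$$
f(J(\z^{(k)}))-f(\z^*)=\frac{\|\zh\|^4}{\|\z^{**}\|^2}-\frac{\|\zh\|^4}{\|\z^{(k)}\|^2}
=\frac{\|\zh\|^4}{\|\z^{**}\|^2\,\|\z^{(k)}\|^2}\,h_k\le h_k .
$$

\subsection{Example}

We illustrate the inversion on the instance of \citet{FDA2017}, in which $\zh=(1,1,0)$ and
$$
\mathbb{Y}=\{(1,1,2),\ (0,2,3),\ (2,1,3),\ (3,0,2),\ (0,0,2)\}.
$$
The last generator is orthogonal to $\zh$ and makes $\FH$ unbounded. The other four give
$$
\mathbb{V}=\{(1,1,2),\ (0,2,3),\ (\tfrac43,\tfrac23,2),\ (2,0,\tfrac43)\}.
$$
From $\z^{(0)}=(1,1,2)$, one step with line search reaches $\z^{(1)}=\frac1{11}(17,5,18)$. Its inner products with the points of $\mathbb{V}$ are $\frac{58}{11},\frac{64}{11},\frac{62}{11},\frac{58}{11}$, none of which is below $\|\z^{(1)}\|^2=\frac{58}{11}$. By the Cauchy--Schwarz inequality, $\z^{(1)}$ is the shortest vector of $\CFH$, so it equals $\z^{**}$. Inversion gives $\z^*=\frac1{29}(17,5,18)$, for which $\zh^T\z^*=\|\z^*\|^2=\frac{22}{29}$. The squared distance to the cone is $2-\frac{22}{29}=\frac{36}{29}$.

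\section{Conclusions}

In this paper, we reproved the two theorems and the error bound of \citet{FDA2017} without additional assumptions. Their reduction is an inversion between a sphere and a hyperplane, and it relies only on the invariance of the cone under positive scaling. Non-negativity enters afterwards: it lets us discard the generators orthogonal to the target, and it bounds the diameter of the polytope formed by the remaining rescaled generators.

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{Barron1993}
Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39(3):930--945.

\bibitem[Disser and Mosis(2026)]{DM2026}
Disser Y, Mosis N (2026) Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

\bibitem[Fattahi et~al.(2017)]{FDA2017}
Fattahi A, Dasu S, Ahmadi R (2017) Finding Euclidean distance to a convex cone generated by a large number of discrete points. arXiv:1704.06311.

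\bibitem[Fattahi et~al.(2019)]{FDA2019}
Fattahi A, Dasu S, Ahmadi R (2019) The weighted nonnegative least-squares problem with implicitly characterized points. \emph{Operations Research}, doi:10.1287/opre.2018.1793.

\bibitem[Frank and Wolfe(1956)]{FW1956}
Frank M, Wolfe P (1956) An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3:95--110.

\bibitem[Gabidullina(2016)]{Gabidullina2016}
Gabidullina ZR (2016) The problem of projecting the origin of Euclidean space onto the convex polyhedron. arXiv:1605.05351.

\bibitem[Jaggi(2013)]{Jaggi2013}
Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. \emph{Proceedings of the 30th International Conference on Machine Learning}, 427--435.

\bibitem[Jones(1992)]{Jones1992}
Jones LK (1992) A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics} 20(1):608--613.

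\bibitem[Lawson and Hanson(1974)]{LH1974}
Lawson CL, Hanson RJ (1974) \emph{Solving Least Squares Problems}. Prentice-Hall.

\bibitem[Nurminski(2020)]{Nurminski2020}
Nurminski EA (2020) Replacing projection on finitely generated convex cones with projection on bounded polytopes. arXiv:2010.12365.

\bibitem[Ziegler(1995)]{Ziegler1995}
Ziegler GM (1995) \emph{Lectures on Polytopes}. Springer.

\end{thebibliography}
\end{document}
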